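# A short proof of the $\mathbb L_p$ rates for wavelet estimators of a quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau, Dewan and Doosti stated $\mathbb L_p$ rates for the hard thresholding wavelet estimator of a quantile density function. Their setting is a distribution on $[0,1]$ whose quantile density is $1/2$-Hölder and lies in a Besov ball $B^s_{r,q}(M)$ with $s>1/r$. We give a short, self-contained proof for all $1\le p<\infty$. It recovers their bound in every case except $2rs=p-r$ with $q>r$. In that case we show that the stated bound is false, and we prove it with the exact missing factor $(\ln n)^{1-r/q}$.

*Keywords:* Quantile density estimation, Rates of convergence, Uniform spacings, Wavelet methods

*MSC:* 62G07, 62G20

## 1. Introduction

**Motivation.** The quantile density determines the asymptotic variance of sample quantiles and the hazard quantile function. The main result of Chesneau, Dewan and Doosti [3, Theorem 3.4] says that, under a Hölder condition, wavelet thresholding estimates it adaptively at the rates known from density estimation. Our purpose is to prove this result from first principles.

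**On the quantile function.** Let $X_1,\dots,X_n$ be iid with values in $[0,1]$. As in [3], their distribution function $F$ is a continuous increasing bijection of $[0,1]$, and $Q=F^{-1}$ has a density $g$:
$$Q(u)=\int_0^u g(v)\,dv,\qquad u\in[0,1].$$
We wish to estimate $g$. Note that $g\ge0$ and $\int_0^1g=1$.

**Overview of previous works.** Estimators based on spacings or kernels are studied in [1, 10, 11, 13], local polynomials in [12], and block thresholding in [18].

The only proof of [3, Theorem 3.4] known to us is the original one. It takes moment and concentration inequalities for the empirical coefficients from the analysis of warped wavelets in [15, pp. 1093–1098]. It then applies the general thresholding theorem [14, Theorem 5.1], and obtains the rates by adapting [2, Theorem 4.2] and [15, Proposition 2].

**Contributions.** We replace all of these inputs by two short lemmas.

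1. Once $g$ is frozen at one point, the error of an empirical coefficient is a linear form in uniform spacings, plus a remainder controlled by $\|\hat F-F\|_\infty$. Jensen's inequality handles the linear form.
2. On one event of high probability, the whole estimation error, bias included, is dominated pointwise by a deterministic function. Minkowski's inequality and a count of large coefficients bound its $\mathbb L_p$ norm.

The proof of the main theorem needs no moment inequality for the coefficients, no maxiset theorem and no unconditionality of the basis. Its probabilistic inputs are the Dvoretzky–Kiefer–Wolfowitz inequality and the exponential representation of spacings. The other three theorems of [3] follow with little extra work. We also correct the main theorem in one boundary case (Proposition 3.5).

The individual devices have precedents. The reduction to uniform variables is in [3], and freezing $g$ is used for kernel estimators in [11], together with the Bahadur–Kiefer expansion. Comparing spacings with exponential variables is classical [17]. The reduction of thresholding to a deterministic problem comes from [7]. Slicing coefficients by size, and bounding a sum of wavelets by its finest level, are standard in nonlinear approximation [6, 19] and were applied to thresholding in [5, 14].

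**Paper organization.** Section 2 defines the estimators, Section 3 states the results and Section 4 proves them.

## 2. Wavelet estimators

**Wavelet expansion.** We use the basis of [3], namely continuously differentiable Daubechies wavelets adapted to $[0,1]$ as in [4], with coarsest level $\tau$. For each $\ell\ge\tau$ it gives the orthonormal expansion
$$g=\sum_k c_{\ell,k}\phi_{\ell,k}+\sum_{j\ge\ell}\sum_k d_{j,k}\psi_{j,k},\qquad c_{j,k}=\int g\phi_{j,k},\quad d_{j,k}=\int g\psi_{j,k}.$$
At level $j$, the index $k$ runs over $\{0,\dots,2^j-1\}$. Integrals without limits are over $[0,1]$.

We need the following standard properties. They hold for some $L\ge1$, all $j\ge\tau$ and $w\in\{\phi_{j,k},\psi_{j,k}\}$.

- **(W1)** $w$ vanishes outside an interval $I_{j,k}\subset[0,1]$ of length at most $L2^{-j}$. No point lies in more than $L$ intervals of the same level.
- **(W2)** $|w(x)|\le L2^{j/2}$ and $|w(x)-w(y)|\le L2^{3j/2}|x-y|$ for $x,y\in[0,1]$.
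- **(W3)** $\int\psi_{j,k}=0$.

**Wavelet coefficients estimators.** With $\hat F$ the empirical distribution function, set
$$\hat c_{j,k}=\int\phi_{j,k}(\hat F(x))\,dx,\qquad \hat d_{j,k}=\int\psi_{j,k}(\hat F(x))\,dx.$$

**Linear and hard thresholding estimators.** The estimators of [3] are
$$\hat g_L=\sum_k\hat c_{j_0,k}\phi_{j_0,k},\qquad 
\hat g_H=\sum_k\hat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\lambda_j\}}\psi_{j,k}.$$
Throughout, $n\ge3$ is large enough for the chosen level $j_0$ or $j_1$ to be at least $\tau$.

**Besov balls.** For $r,q\in[1,\infty]$, we write $g\in B^s_{r,q}(M)$ if
$$\|(c_{\tau,k})_k\|_{\ell^r}+\|(m_j)_{j\ge\tau}\|_{\ell^q}\le M,\qquad\text{where } m_j=2^{j(s+1/2-1/r)}\|(d_{j,k})_k\|_{\ell^r}.$$
If $s>1/r$, then (W1) and (W2) show that the wavelet series converges absolutely and uniformly, and that $\|g\|_\infty$ is bounded uniformly over the ball.

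## 3. Theoretical results

In all four theorems we assume that
$$1\le p<\infty,\qquad r,q\in[1,\infty],\qquad s>1/r,\qquad g\in B^s_{r,q}(M).$$
The theorems are numbered as in [3], and the main one is Theorem 3.4. Constants $C$ may depend on the basis and on the fixed parameters, but not on $n$ or $g$.

Put $\delta=\delta_n=\sqrt{\ln (n)/n}$ and $s_*=\min(s,s-1/r+1/p)$. For $b\ge1/2$, define
$$\eta=b(p-r)-rs,\qquad
\alpha=\begin{cases}\dfrac{s}{s+b},&\eta<0,\\[2mm] \dfrac{s-1/r+1/p}{s-1/r+b},&\eta\ge0,\end{cases}\qquad
\gamma=\begin{cases}(1-r/q)_+,&\eta=0,\\ 0,&\eta\ne0,\end{cases}$$
and
$$R_n(b)=\delta^{\alpha p}(\ln n)^\gamma .$$
If $\eta\ge0$ then $bp\ge rs>1$. Hence $0<\alpha<1$ in all cases, and $\delta^p\le R_n(b)$. The main theorem uses only $b=1/2$.

### 3.1. First results

**Theorem 3.1.** *If $n^{1/(2s_*+4)}<2^{j_0+1}\le2n^{1/(2s_*+4)}$, then*
$$\mathbb E\|\hat g_L-g\|_p^p\le Cn^{-s_*p/(2s_*+4)}.$$

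**Theorem 3.2.** *If $\delta^{-1/2}<2^{j_1+1}\le2\delta^{-1/2}$ and $\lambda_j=\kappa2^{3j/2}\delta$ for a fixed $\kappa>0$, then*
$$\mathbb E\|\hat g_H-g\|_p^p\le CR_n(2).$$

In [3], Theorem 3.2 is stated for one value of $\kappa$, and with the exponent $(p-r/q)_+\ge\gamma$ in place of $\gamma$ when $\eta=0$.

### 3.2. Faster rates under a Hölder assumption

Consider the assumption

**(A)** $\quad|g(x)-g(y)|\le C_*\sqrt{|x-y|}$ for all $x,y\in[0,1]$.

**Theorem 3.3.** *Assume (A) and $s_*>1/2$. If $n^{1/(2s_*+1)}<2^{j_0+1}\le2n^{1/(2s_*+1)}$, then*
$$\mathbb E\|\hat g_L-g\|_p^p\le Cn^{-s_*p/(2s_*+1)}.$$

**Theorem 3.4 (main theorem).** *Assume (A). There is $\kappa_0$, depending only on $p$, $C_*$ and $L$, with the following property. If $\delta^{-1}<2^{j_1+1}\le2\delta^{-1}$ and $\lambda_j=\kappa\delta$ for a fixed $\kappa\ge\kappa_0$, then*
$$\mathbb E\|\hat g_H-g\|_p^p\le C\Psi_n,$$
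*where $\Psi_n=R_n(1/2)$, that is,*
$$\Psi_n=\begin{cases}
\left(\dfrac{\ln n}{n}\right)^{sp/(2s+1)},&2rs>p-r,\\[3mm]
\left(\dfrac{\ln n}{n}\right)^{(s-1/r+1/p)p/(2s-2/r+1)},&2rs<p-r,\\[3mm]
\left(\dfrac{\ln n}{n}\right)^{(s-1/r+1/p)p/(2s-2/r+1)}(\ln n)^{(1-r/q)_+},&2rs=p-r.
\end{cases}$$

The statement in [3] covers the zone $2rs>p-r$ and the zone $1/2+1/r\le s\le(p-r)/(2r)$. The further inequality defining the set $\mathcal D$ there is equivalent to $2rs\le p-r$. We do not need the restriction $s\ge1/2+1/r$.

On the boundary $2rs=p-r$, the statement in [3] has no extra logarithm. This agrees with Theorem 3.4 when $q\le r$. When $q>r$, the extra factor cannot be reduced, even for a fixed $g$.

**Proposition 3.5.** *Let $2rs=p-r$, $s\ge1/2+1/r$ and $1\le r<q\le\infty$. There is $M>0$ such that, for every positive sequence $\rho_n\to0$, some quantile density $g\in B^s_{r,q}(M)$ satisfies (A) with $C_*=1$ and*
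$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat g_H-g\|_p^p}{\rho_n\Psi_n}=\infty$$
*for the estimator of Theorem 3.4 with any fixed $\kappa\ge\kappa_0$.*

The choice $\rho_n=(\ln n)^{-(1-r/q)}$ contradicts the bound stated in [3], for example at $(p,r,s,q)=(5,1,2,2)$. Thus Theorem 3.4 contains that statement for all parameters $(p,r,s,q)$ at which it is true.

## 4. Proofs

### 4.1. Auxiliary results

The variables $U_i=F(X_i)$ are iid uniform, with empirical distribution function $\hat U=\hat F\circ Q$. Let $\Delta=\sup_u|\hat U(u)-u|$, and let $S=(S_0,\dots,S_n)$ list the lengths of the successive intervals into which the $U_i$ cut $[0,1]$. We use two classical facts.

- **(F1)** $\mathbb P(\Delta>\varepsilon)\le2e^{-2n\varepsilon^2}$ for all $\varepsilon>0$; see [16].
- **(F2)** If $E_0,\dots,E_n$ are iid standard exponential with sum $T$, then $(E_i/T)_i$ has the law of $S$ and is independent of $T$; see [17].

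**Lemma 4.1.** *Assume (A). There is $C_0$, depending only on $C_*$ and $L$, such that for $2^j\le\sqrt n$ and $\varepsilon\ge n^{-1/2}$,*
$$\mathbb P\Big(|\hat d_{j,k}-d_{j,k}|>C_0\,\varepsilon(1+2^j\varepsilon)^{3/2}\Big)\le4e^{-n\varepsilon^2}.$$
*The same bound holds for $\hat c_{j,k}-c_{j,k}$.*

**Lemma 4.2.** *Let $1\le p<\infty$, $b\ge1/2$ and $g\in B^s_{r,q}(M)$ with $s>1/r$. Then the function*
$$G_b=\sum_{j\ge\tau}\sum_k\min\big(|d_{j,k}|,\,2^{j(b-1/2)}\delta\big)\,|\psi_{j,k}|$$
*satisfies $\|G_b\|_p^p\le CR_n(b)$.*

### 4.2. Proofs of the auxiliary results

**Proof of Lemma 4.1.** Constants here depend only on $C_*$ and $L$. We take $w=\psi_{j,k}$; the argument for $\phi_{j,k}$ is identical. Put $D=w\circ\hat U-w$ and fix $u_0\in I_{j,k}$. The substitution $x=Q(u)$ gives
$$\hat d_{j,k}-d_{j,k}=\int Dg=g(u_0)\int D+\int D\,\big(g-g(u_0)\big).\tag{4.1}$$
By (A) and $\int g=1$, we have $0\le g(u_0)\le1+C_*$.

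*The remainder.* On $\{\Delta\le\varepsilon\}$, (W1) and (W2) give
$$|D(u)|\le L2^{3j/2}\varepsilon\,\mathbf 1_{\{|u-u_0|\le L2^{-j}+\varepsilon\}}.\tag{4.2}$$
By (A), the last integral in (4.1) then has absolute value at most
$$2C_*L\,2^{3j/2}\varepsilon\,(L2^{-j}+\varepsilon)^{3/2}\le C\varepsilon(1+2^j\varepsilon)^{3/2}.$$
By (F1), this bound fails with probability at most $2e^{-2n\varepsilon^2}$.

*The linear form.* Let $a_i=w(i/n)$ for $0\le i\le n$, and let $\bar a$ be their average. Since $\hat U$ takes the value $i/n$ on an interval of length $S_i$,
$$\int D=Z+\Big(\bar a-\int w\Big),\qquad Z=\sum_{i=0}^na_iS_i-\bar a .$$
The point $i/n$ lies in the cell $[\frac i{n+1},\frac{i+1}{n+1}]$, and at most $Cn2^{-j}$ of these cells meet $I_{j,k}$. Hence (W2) gives
$$\Big|\bar a-\int w\Big|\le C\frac{2^{j/2}}n\le C\varepsilon,\qquad\sum_ia_i^2\le C_1n .$$

By (F2) we may take $S_i=E_i/T$, and then $\mathbb E(E_i\mid S)=(n+1)S_i$. Thus $(n+1)Z$ is the conditional expectation of $\sum_ia_i(E_i-1)$ given $S$. If $\max_i|\theta a_i|\le1/2$, Jensen's inequality yields
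$$\mathbb Ee^{\theta(n+1)Z}\le\prod_i\mathbb Ee^{\theta a_i(E_i-1)}=\prod_i\frac{e^{-\theta a_i}}{1-\theta a_i}\le e^{C_1n\theta^2},$$
because $-x-\ln(1-x)\le x^2$ for $|x|\le1/2$.

The two values $\theta=\pm\varepsilon/\big(2L(1+2^j\varepsilon)\big)$ are admissible by (W2), and satisfy $|\theta|\le\varepsilon$. By Markov's inequality, outside an event of probability at most $2e^{-n\varepsilon^2}$,
$$|Z|\le(C_1+1)\frac{\varepsilon^2}{|\theta|}\le C\varepsilon(1+2^j\varepsilon).$$
Inserting these bounds in (4.1) proves the lemma. $\square$

**Proof of Lemma 4.2.** We may assume $r<\infty$. Indeed, a ball with $r=\infty$ is contained in one with finite $r>\max(p,1/s)$, and the rate is the same.

For $0<t\le1$, let
$$\Lambda_t=\{(j,k):|d_{j,k}|>2^{j(b-1/2)}t\},\qquad H_t=\sum_{(j,k)\in\Lambda_t}2^{jb}\,\mathbf 1_{I_{j,k}}.$$
Since $\min(y,\delta)=\int_0^\delta\mathbf 1_{\{y>t\}}dt$ for $y\ge0$, we have $G_b\le L\int_0^\delta H_t\,dt$. Minkowski's inequality gives
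$$\|G_b\|_p\le L\int_0^\delta\|H_t\|_p\,dt.\tag{4.3}$$

Put $\sigma=s-1/r+b$. By the definition of $m_j$, the number $N_j$ of elements of $\Lambda_t$ at level $j$ satisfies
$$N_j\le\min\big(2^j,\ m_j^r\,t^{-r}2^{-jr\sigma}\big).$$
In particular, $N_j=0$ when $2^{j\sigma}>M/t$.

At each point, the sum defining $H_t$ has at most $L$ nonzero terms per level, and their sizes grow geometrically with the level. So the sum is at most a constant times its largest term, and $H_t^p\le C\sum_{\Lambda_t}2^{jbp}\mathbf 1_{I_{j,k}}$. Integrating,
$$\|H_t\|_p^p\le C\sum_j2^{j(bp-1)}N_j\le C\sum_{j\ge\tau:\ 2^{j\sigma}\le M/t}\min\big(2^{jbp},\ m_j^r\,t^{-r}2^{j\eta}\big).$$
Recall that $m_j\le M$. We bound the last sum according to the sign of $\eta$.

- If $\eta<0$, use the first entry of the minimum when $2^j\le t^{-1/(s+b)}$ and the second otherwise. Both geometric sums are at most $Ct^{-bp/(s+b)}$.
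- If $\eta>0$, the second entry gives a geometric sum bounded by $Ct^{-r-\eta/\sigma}$.
- If $\eta=0$, there are at most $C\ln(e/t)$ terms. Since $\|(m_j)\|_{\ell^q}\le M$, the second entry gives $Ct^{-r}(\ln(e/t))^{(1-r/q)_+}$, by Hölder's inequality when $q>r$.

Now $p(1-\alpha)$ equals $bp/(s+b)$ if $\eta<0$, and equals $(bp-1)/\sigma=r+\eta/\sigma$ if $\eta\ge0$. Hence in all cases
$$\|H_t\|_p\le Ct^{\alpha-1}(\ln(e/t))^{\gamma/p}.$$
As $\alpha>0$, (4.3) gives $\|G_b\|_p\le C\delta^\alpha(\ln(e/\delta))^{\gamma/p}$. Finally, $\ln(e/\delta)\le C\ln n$. $\square$

### 4.3. Proofs of the main results

We start with the main theorem.

**Proof of Theorem 3.4.** The estimator uses $2^{j_1+1}\le2\sqrt n$ empirical coefficients, all at levels with $2^j\le1/\delta\le\sqrt n$. Set
$$\kappa_0=2C_0\sqrt{p+1}\,\big(1+\sqrt{p+1}\big)^{3/2}.$$
Let $\mathcal E$ be the event that each of these coefficients is within $\kappa_0\delta/2$ of its true value. Lemma 4.1 with $\varepsilon=\sqrt{p+1}\,\delta$ and a union bound give $\mathbb P(\mathcal E^c)\le8n^{-p}$.

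For real numbers $d,\hat d$ and $\lambda>0$,
$$|\hat d-d|\le\lambda/2\quad\Longrightarrow\quad\big|\hat d\,\mathbf 1_{\{|\hat d|\ge\lambda\}}-d\big|\le\min(|d|,3\lambda/2).\tag{4.4}$$
Indeed, if $\hat d$ is kept, the error is at most $\lambda/2\le|d|$. If it is discarded, the error is $|d|\le3\lambda/2$.

On $\mathcal E$, (4.4) applies at all levels $j\le j_1$. At levels $j>j_1$ the error in a coefficient is $|d_{j,k}|$. By (A) and (W1)–(W3), for any $u_0\in I_{j,k}$,
$$|d_{j,k}|=\Big|\int\big(g-g(u_0)\big)\psi_{j,k}\Big|\le C2^{-j}\le C\delta .$$
So at every level the error is at most $C\min(|d_{j,k}|,\delta)$. Adding the $2^\tau$ scaling terms, we obtain
$$|\hat g_H-g|\le C(\delta+G_{1/2})\qquad\text{on }\mathcal E.$$

For every sample, an empirical coefficient of level $j$ has absolute value at most $L2^{j/2}$. Hence (W1) and (W2) give
$$\|\hat g_H-g\|_\infty\le C2^{j_1}\le C\sqrt n.\tag{4.5}$$
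By Lemma 4.2, we conclude that
$$\mathbb E\|\hat g_H-g\|_p^p\le C\big(\delta^p+\|G_{1/2}\|_p^p+n^{p/2}n^{-p}\big)\le C\Psi_n.\qquad\square$$

**Proof of Theorems 3.1 and 3.3.** By (W1) and (W2),
$$\Big\|\sum_ke_k\psi_{j,k}\Big\|_p\le C2^{j(1/2-1/p)}\|e\|_{\ell^p},$$
and likewise for $\phi_{j,k}$. Since $\|e\|_{\ell^p}\le2^{j(1/p-1/r)_+}\|e\|_{\ell^r}$, the detail of $g$ at level $j$ has $\mathbb L_p$ norm at most $C2^{-js_*}$. Therefore
$$\mathbb E\|\hat g_L-g\|_p^p\le C\Big(2^{j_0p/2}\max_k\mathbb E|\hat c_{j_0,k}-c_{j_0,k}|^p+2^{-j_0s_*p}\Big).$$

For Theorem 3.1, (W2) gives $|\hat c_{j_0,k}-c_{j_0,k}|\le L2^{3j_0/2}\Delta$. By (F1), the first term is at most $C(2^{4j_0}/n)^{p/2}$.

For Theorem 3.3, we have $2^{j_0}\le\sqrt n$. Lemma 4.1 with $\varepsilon=z/\sqrt n$ gives
$$\mathbb P\big(\sqrt n\,|\hat c_{j_0,k}-c_{j_0,k}|>C_0z(1+z)^{3/2}\big)\le4e^{-z^2},\qquad z\ge1,$$
so the first term is at most $C(2^{j_0}/n)^{p/2}$.

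In both cases the choice of $j_0$ yields the stated rate. $\square$

**Proof of Theorem 3.2.** Let $\varepsilon=\sqrt{p+1}\,\delta$. The bound (4.5) still holds, so by (F1) the event $\{\Delta>\varepsilon\}$ contributes at most $C\delta^p$ to the risk.

Suppose that $\Delta\le\varepsilon$. Relations (4.1) and (4.2) do not use (A), and $g$ is bounded. They show that every empirical coefficient of level $j\le j_1$ has error at most $C2^{j/2}\delta$. This is at most $\lambda_j/2$ once $j\ge J$, for a constant $J$. There are three ranges of levels.

- For $J\le j\le j_1$, (4.4) applies.
- For $j<J$ with $j\le j_1$, the error after thresholding is at most $\lambda_j+C2^{j/2}\delta\le C\delta$.
- For $j>j_1$, we have $|d_{j,k}|\le C2^{-j/2}\le C2^{3j/2}\delta$.

Thus $|\hat g_H-g|\le C(\delta+G_2)$ almost everywhere, and Lemma 4.2 completes the proof. $\square$

**Proof of Proposition 3.5.** Put $\sigma=s+1/2-1/r\ge1$. The hypotheses give
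$$r\sigma=p/2-1,\qquad\Psi_n=\delta_n^{p-r}(\ln n)^{1-r/q}.$$
We place coefficients below the threshold on about $\ln n$ levels.

*Construction.* Fix $1/(s+1/2)<a<a'<1/\sigma$ and set
$$J_n=\{j:\delta_n^{-a}\le2^j\le\delta_n^{-a'}\},\qquad N_{n,j}=\big\lfloor(\ln n)^{-r/q}\delta_n^{-r}2^{-jr\sigma}\big\rfloor .$$
For large $n$, the cardinality of $J_n$ is of exact order $\ln n$, and every $j\in J_n$ satisfies
$$\tau\le j\le j_1,\qquad \delta_n\le2^{-j},\qquad 1\le N_{n,j}\le2^j.$$
Define
$$h_n=\delta_n\sum_{j\in J_n}\sum_{k<N_{n,j}}\psi_{j,k}.$$
For this function $m_j\le(\ln n)^{-1/q}$ on $J_n$, so its Besov norm is bounded uniformly in $n$.

Choose large integers $n_1<n_2<\cdots$ such that the sets $J_{n_l}$ are disjoint and $\rho_{n_l}\le4^{-lp}$. For $0<c\le1$, let
$$g=1+c\sum_{l\ge1}2^{-l}h_{n_l}.$$
Then $g\in B^s_{r,q}(M)$ for some $M$ independent of $(\rho_n)$, and $|d_{j,k}|\le c2^{-j}$. By (W1)–(W3), we have $\int g=1$, $|g-1|\le Cc$ and
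$$|g(x)-g(y)|\le Cc\sum_j\min\big(2^{-j/2},2^{j/2}|x-y|\big)\le Cc\sqrt{|x-y|}.$$
Take $c$ so small that $g\ge1/2$, that (A) holds with $C_*=1$, and that $c<\kappa_0/2$. Then $g$ is the quantile density of a distribution in our model.

*Lower bound.* For $p\ge2$ and $f\in\mathbb L_p([0,1])$,
$$\sum_{j,k}2^{j(p/2-1)}\Big|\int f\psi_{j,k}\Big|^p\le C\|f\|_p^p.\tag{4.6}$$
To see this, give the index $(j,k)$ mass $2^{-j}$. The map $f\mapsto(2^{j/2}\int f\psi_{j,k})_{j,k}$ is bounded for $p=2$ by Bessel's inequality, and for $p=\infty$ by (W1) and (W2). The Riesz–Thorin theorem gives (4.6).

Let $n=n_l$. On the event $\mathcal E$ from the proof of Theorem 3.4, every $j\in J_n$ satisfies
$$|\hat d_{j,k}|\le(c+\kappa_0/2)\delta_n<\kappa\delta_n,$$
so all these coefficients are discarded. Apply (4.6) to $f=g-\hat g_H$, and use $\mathbb P(\mathcal E)\ge1/2$ for large $l$. With constants $c',c''>0$ independent of $l$,
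$$\mathbb E\|\hat g_H-g\|_p^p\ge c'2^{-lp}\delta_n^p\sum_{j\in J_n}2^{jr\sigma}N_{n,j}\ge c''2^{-lp}\Psi_n\ge c''2^{lp}\rho_n\Psi_n .$$
Letting $l\to\infty$ proves the proposition. $\square$
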